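# The Nearest Point Problem on the Clustering Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian models for $k$-means, community detection and normalized cut are posed on the manifold $\mathcal F_v=\{X\in\mathbb R^{n\times q}:X^TX=I_q,\ v\in\mathrm{span}(X)\}$. We determine the points of $\mathcal F_v$ nearest to an arbitrary matrix $Z$. They are obtained by minimizing the convex function $s_1+\dots+s_q-s_{q+1}$ of one variable $\tau\ge0$, where the $s_i$ are the singular values of $[Z,\tau v]$. This leads to a necessary and sufficient test of global optimality. It also gives a method that returns a feasible point of accuracy $\delta$ in $O(nq^2+q^3\log(1/\delta))$ flops for every input. The reach of $\mathcal F_v$ is shown to be exactly $\sqrt{6/7}$ for all $2\le q<n$. Finally, we prove that for $q\ge3$ any finite formula for the projection built from arithmetic, radicals and eigenvalue decompositions needs a decomposition of order at least $q2^{q-1}$. This bound is sharp.

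## 1 Introduction

Projection onto the feasible set is a basic operation in optimization on matrix manifolds. It defines a retraction [AM12], and it is the main step of projected gradient and splitting methods. For the Stiefel manifold $\mathrm{St}(q,n)=\{X\in\mathbb R^{n\times q}:X^TX=I_q\}$, it is given by the polar decomposition.

Huang, Wei, Gallivan and Van Dooren [HWGV22] model a range of clustering problems by minimizing $f(X)+\lambda\|X\|_1$ over the submanifold $\mathcal F_v$ of $\mathrm{St}(q,n)$. They project points of $\mathrm{St}(q,n)$ onto $\mathcal F_v$, and remark that they have no closed form for more general points. We ask whether
$$\min_{X\in\mathcal F_v}\|Z-X\|_F \tag{1.1}$$
can be solved globally for every $Z\in\mathbb R^{n\times q}$, and whether a closed form exists.

### 1.1 Applications

**Example 1.1 (Projective retraction).** The retraction $R^{\rm proj}_X(V)$ of [HWGV22, (3.5)] is the solution of (1.1) for $Z=X+V$. It minimizes the error $\|R_X(V)-X-V\|$, which enters the convergence analysis of Riemannian proximal gradient methods.

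**Example 1.2 (Splitting).** Introduce a copy $Y$ of $X$ to carry the term $\lambda\|Y\|_1$, and linearize $f$ in the augmented Lagrangian. The update of $Y$ is then soft thresholding, and the update of $X$ is (1.1).

**Connection with the polar retraction.** The substitute used in [HWGV22] projects first onto $\mathrm{St}(q,n)$ and then onto $\mathcal F_v$. This composition does not solve (1.1). For
$$v=\begin{pmatrix}0\\1\\0\end{pmatrix},\qquad Z=\begin{pmatrix}1/2&0\\0&3\\0&2\end{pmatrix}$$
it returns $X=[\mathbf e_1,\mathbf e_2]$, with $\mathrm{trace}(Z^TX)=3.5$. The feasible matrix with columns $(0,-2,3)^T/\sqrt{13}$ and $(0,3,2)^T/\sqrt{13}$ gives $\sqrt{13}>3.5$, so it is closer to $Z$. A rotation of $\mathbb R^3$ turns this into an example with positive $v$.

### 1.2 Our contribution

Theorem 3.1 reduces (1.1) to a convex problem in one variable and describes all its solutions. Theorem 3.2 decides whether a stationary point is globally optimal from two eigenvalues of a matrix of order $q+1$.

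Theorem 3.3 shows that the reach of $\mathcal F_v$, also called its proximal smoothness radius, is $\sqrt{6/7}$. It also shows that $\|R^{\rm proj}_X(V)-X-V\|\le\sqrt{7/24}\,\|V\|^2$, and that no retraction has a smaller constant.

Theorem 4.1 solves (1.1) at the cost of one thin QR decomposition, one matrix product, and work independent of $n$. It needs no spectral gap. Theorems 5.1 and 5.2 show that this iteration cannot be replaced by a formula using decompositions of polynomial order in $q$.

### 1.3 Related work

The manifold $\mathcal F_{\mathbf 1_n}$ was used for $k$-means in [CMVW17], and the geometry of $\mathcal F_v$ was developed in [HWGV22]. The recent method of [XJZLS26] also uses the polar retraction. We know of no earlier solution of (1.1) for general $Z$, and of no earlier value for the reach. For comparison, the Stiefel manifold has reach $1$ [BT22].

The closest result concerns rotations. Every two-dimensional linear image of $\mathrm{SO}(k)$, $k\ge3$, is convex [LT00, RSW23]. We show that (1.1) reduces to Wahba's problem [Wah65] on $\mathrm{SO}(q+1)$ with one linear constraint. Given this reduction, the absence of a duality gap also follows from that convexity theorem. Ramachandran, Shu and Wang compute the optimal value for a general linear constraint in $O(k^3\log^2(1/\delta))$ operations, and leave the recovery of a solution to future work [RSW23, Theorem 4 and Remark 1]. For the constraint arising here, our direct argument recovers an exactly feasible point and saves one logarithm.

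Galois groups were used to rule out exact formulas for optimization problems by Bajaj [Baj88], and in a model allowing singular value decompositions by Nistér, Hartley and Stewénius [NHS07]. Determining such a group from monodromy and transpositions follows Harris [Har79]. What is new in Section 5 is the computation for $\mathcal F_v$.

### 1.4 Organization

Section 2 collects the facts we use. Section 3 solves (1.1) and computes the reach. Section 4 presents and analyzes the algorithm. Section 5 treats closed forms, and Section 6 concludes.

## 2 Notation and Preliminaries

We assume $2\le q<n$ and $\|v\|=1$. Positivity of $v$ is not needed. We write $\langle A,B\rangle=\mathrm{trace}(A^TB)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Singular values, and eigenvalues of real symmetric matrices, are listed in decreasing order.

Since $\|Z-X\|^2=\|Z\|^2+q-2\langle Z,X\rangle$ on $\mathcal F_v$, the nearest points of $Z$ are the maximizers in
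$$h(Z)=\max_{X\in\mathcal F_v}\langle Z,X\rangle .$$
Recall that if $Y$ has orthonormal columns, then
$$\langle A,Y\rangle\le\|A\|_*,\quad\text{with equality if and only if } A=YS\text{ for some }S\succeq0. \tag{2.1}$$

By [HWGV22, Theorems 3.1 and 3.2], $\mathcal F_v$ is a compact embedded submanifold. For $X\in\mathcal F_v$, put $a=X^Tv$, so that $\|a\|=1$ and $v=Xa$. The tangent and normal spaces are
$$\begin{aligned}\mathrm T_X\mathcal F_v&=\{X\Omega+K:\ \Omega^T=-\Omega,\ X^TK=0,\ Ka=0\},\\ \mathrm N_X\mathcal F_v&=\{XS+\tau ua^T:\ S^T=S,\ \tau\ge0,\ X^Tu=0,\ \|u\|=1\}.\end{aligned}$$
By [HWGV22, Lemma 3.1], the nearest point to $Y\in\mathrm{St}(q,n)$ with $Y^Tv\ne0$ is
$$P(Y)=Y+(v-Yb)b^T,\qquad b=Y^Tv/\|Y^Tv\|. \tag{2.2}$$

The *reach* of a compact submanifold $\mathcal M$ is the largest $r$ such that every point at distance less than $r$ has a unique nearest point. By [Fed59, Theorem 4.18], the reach is at least $r$ if and only if
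$$\mathrm{dist}(Y-X,\mathrm T_X\mathcal M)\le\frac{\|Y-X\|^2}{2r}\qquad\text{for all }X,Y\in\mathcal M. \tag{2.3}$$

Lemma 2.1 is the classical solution of Wahba's problem, with its equality case.

**Lemma 2.1.** *Let $A=UDW^T$, $D=\mathrm{diag}(s_1,\dots,s_k)$, be a singular value decomposition (SVD) of a nonsingular matrix. The maximum of $\langle A,R\rangle$ over orthogonal $R$ with $\det(R^TA)<0$ is $s_1+\dots+s_{k-1}-s_k$. The maximizers are the matrices $U(I-2ww^T)W^T$ with $\|w\|=1$ and $Dw=s_kw$.*

*Proof.* The orthogonal matrix $Q=U^TRW$ has determinant $-1$, so $Qw=-w$ for some unit vector $w$. Then $I-(Q+Q^T)/2=2ww^T+E$ with $E\succeq0$, and
$$\langle A,R\rangle=\mathrm{trace}(D)-2w^TDw-\langle D,E\rangle\le\mathrm{trace}(D)-2s_k.$$
Equality means that $Dw=s_kw$ and $E=0$. The latter is equivalent to $Q=I-2ww^T$. ∎

## 3 Nearest Points of $\mathcal F_v$

### 3.1 A convex problem in one variable

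Let $N(\tau)=[Z,\tau v]\in\mathbb R^{n\times(q+1)}$ have singular values $s_1(\tau),\dots,s_{q+1}(\tau)$, and define
$$\varphi(\tau)=s_1(\tau)+\dots+s_q(\tau)-s_{q+1}(\tau).$$
Lemma 3.1 removes the dependence on $n$.

**Lemma 3.1.** *If $[Z,v]$ has rank $q+1$, then every nearest point $X$ satisfies $\mathrm{span}(X)\subset\mathrm{span}([Z,v])$.*

*Proof.* Let the columns of $A$ be an orthonormal basis of $a^\perp\subset\mathbb R^q$. Then $X=va^T+YA^T$ with $Y=XA$. Replacing $Y$ by any orthonormal $(q-1)$-frame orthogonal to $v$ preserves feasibility. With $B=(I-vv^T)Z$, the objective is $v^TZa+\langle BA,Y\rangle$.

The matrix $BA$ has full column rank, so its polar factor is unique and has columns in $\mathrm{span}(B)\subset v^\perp$. By (2.1), $Y$ must be this factor. ∎

In the full rank case we may therefore use orthonormal coordinates in $\mathrm{span}([Z,v])$ and take $n=q+1$. In these coordinates, define
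$$\mathcal O=\{R\in\mathrm O(q+1):\det(R^TN(1))<0\}.$$
Each $X\in\mathrm{St}(q,q+1)$ has a unique completion $R=[X,u]\in\mathcal O$. Put $g(R)=v^Tu$. Then $X\in\mathcal F_v$ if and only if $g(R)=0$. For $\tau\in\mathbb R$, let
$$\psi(\tau)=\max_{R\in\mathcal O}\langle N(\tau),R\rangle=\max_{R=[X,u]\in\mathcal O}\big(\langle Z,X\rangle+\tau g(R)\big). \tag{3.1}$$

The function $\psi$ is convex and bounded below by $h(Z)$. It is coercive, since $g$ takes the values $\pm1$. If $R$ is a maximizer at $\tau$, then $g(R)$ is a subgradient of $\psi$ at $\tau$. Lemma 2.1, (2.1) and continuity give
$$\psi(\tau)=\varphi(\tau)\quad(\tau\ge0),\qquad\psi(\tau)=\|N(\tau)\|_*\quad(\tau\le0). \tag{3.2}$$

Lemma 3.2 bounds the objective along a geodesic joining two maximizers. It is used in both the duality proof and the algorithm.

**Lemma 3.2.** *Let $R_-$ and $R_+$ be maximizers in (3.1) at $\tau_-\le\tau_+$. Write $R_-^TR_+=\exp(\Omega)$ with $\Omega^T=-\Omega$ and $\|\Omega\|_2\le\pi$, and set $R(\theta)=R_-\exp(\theta\Omega)=[X(\theta),u(\theta)]$. Then, for $0\le\theta\le1$,*
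$$\langle Z,X(\theta)\rangle\ge\psi(\tau_+)-(\tau_+-\tau_-)-\tau_-\,g(R(\theta)).$$

*Proof.* Write $\Omega=\sum_l\alpha_lJ_l$ with $0\le\alpha_l\le\pi$, where the $J_l$ generate unit speed rotations of mutually orthogonal planes. Let $\Pi_l$ be the projectors onto these planes, and let $H=R_-^TN(\tau_-)$. The function
$$\beta\mapsto\langle H,\exp(\beta J_l)\rangle=\mathrm{trace}(H)+\sin\beta\,\langle H,J_l\rangle-(1-\cos\beta)\langle H,\Pi_l\rangle$$
is maximal at $\beta=0$. Hence $\langle H,J_l\rangle=0$ and $\langle H,\Pi_l\rangle\ge0$. It follows that
$$\langle N(\tau_-),R(\theta)\rangle=\mathrm{trace}(H)-\sum_l(1-\cos\theta\alpha_l)\langle H,\Pi_l\rangle$$
is nonincreasing on $[0,1]$. Its value at $\theta=1$ is $\psi(\tau_+)-(\tau_+-\tau_-)g(R_+)$, and $g(R_+)\le1$. ∎

Theorem 3.1 solves Problem (1.1).

**Theorem 3.1.** *For every $Z\in\mathbb R^{n\times q}$, the function $\varphi$ is convex on $[0,\infty)$, and*
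$$\max_{X\in\mathcal F_v}\langle Z,X\rangle=\min_{\tau\ge0}\varphi(\tau). \tag{3.3}$$

*(i) If $[Z,v]$ has rank at most $q$, the common value is $\|Z\|_*$. Choose $Q\in\mathrm{St}(q,n)$ whose span contains that of $[Z,v]$. Then $Q$ times an orthogonal polar factor of $Q^TZ$ is a nearest point.*

*(ii) If $[Z,v]$ has rank $q+1$, then $\varphi$ has a unique minimizer $\tau_*$ on $[0,\infty)$, and $0<\tau_*\le\|Z\|_2$. Let $N(\tau_*)=UDW^T$ be a thin SVD. The nearest points are exactly the matrices $X$ such that*
$$[X,u]=U(I-2ww^T)W^T,\qquad\|w\|=1,\quad Dw=s_{q+1}(\tau_*)w,\quad v^Tu=0. \tag{3.4}$$
*In particular, if $s_q(\tau_*)>s_{q+1}(\tau_*)$, the nearest point is unique and consists of the first $q$ columns of $U\,\mathrm{diag}(1,\dots,1,-1)\,W^T$.*

*Proof.* In case (i), $s_{q+1}\equiv0$. Thus $\varphi(\tau)=\|N(\tau)\|_*$ is convex and even, with minimum $\|Z\|_*$. The stated matrix lies in $\mathcal F_v$ and attains the upper bound (2.1).

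In case (ii), take $n=q+1$. Convexity follows from (3.2). Let $\tau_*$ be any minimizer of $\psi$ on $\mathbb R$, and apply Lemma 3.2 with $\tau_\pm=\tau_*\pm\delta$, where $\delta>0$. The subgradients satisfy $g(R_-)\le0\le g(R_+)$, so $g(R(\theta))=0$ for some $\theta$. Then $X(\theta)\in\mathcal F_v$, and $h(Z)\ge\psi(\tau_*)-2\delta$. Letting $\delta\to0$ gives $h(Z)=\psi(\tau_*)$.

Consequently, $X$ is a nearest point if and only if its completion $R=[X,u]$ is a maximizer at $\tau_*$ with $g(R)=0$. For such an $R$, first-order optimality on $\mathcal O$ says that
$$R^TN(\tau_*)=\begin{pmatrix}X^TZ&\tau_*a\\u^TZ&0\end{pmatrix}\quad\text{is symmetric.} \tag{3.5}$$
Thus $Z^Tu=\tau_*a$ and $\tau_*=u^TZa$. The last expression depends only on $X$ and $Z$, so $\tau_*$ is unique, and $|\tau_*|\le\|Z\|_2$.

We have $\tau_*\ne0$, since $u$ cannot be orthogonal to every column of $[Z,v]$. If $\tau_*<0$, then (3.2) and (2.1) make the matrix in (3.5) positive semidefinite. Its zero diagonal entry then forces $\tau_*a=0$, a contradiction. Hence $\tau_*>0$. Now (3.2) gives (3.3), and Lemma 2.1 gives (3.4). ∎

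The gap condition holds for almost every $Z$. Indeed, interlacing gives
$$s_q(\tau)\ge\sigma_{\min}(Z)\ge\sigma_{\min}((I-vv^T)Z)\ge s_{q+1}(\tau).$$
The middle inequality is strict if $v^TZy\neq0$ for a right singular vector $y$ belonging to $\sigma_{\min}(Z)$.

### 3.2 An optimality test and the reach

A point $X\in\mathcal F_v$ is stationary for (1.1) when $Z-X$ is normal at $X$, that is, when
$$Z=XS+\tau ua^T,\qquad S=S^T,\quad\tau\ge0,\quad X^Tu=0,\quad\|u\|=1. \tag{3.6}$$
In this case
$$N(\tau)=[X,u]H,\qquad H=\begin{pmatrix}S&\tau a\\\tau a^T&0\end{pmatrix}. \tag{3.7}$$
Theorem 3.2 identifies the global minimizers among the stationary points.

**Theorem 3.2.** *A point $X\in\mathcal F_v$ is nearest to $Z$ if and only if (3.6) holds and $\lambda_q(H)+\lambda_{q+1}(H)\ge0$.*

*Proof.* Suppose these conditions hold. Since $H$ has a zero diagonal entry, $\lambda_{q+1}(H)\le0$. By (3.7), the singular values of $N(\tau)$ are $\lambda_1(H),\dots,\lambda_q(H),-\lambda_{q+1}(H)$, in this order. Hence $\varphi(\tau)=\mathrm{trace}(H)=\langle Z,X\rangle$, and $X$ is optimal by (3.3).

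Conversely, let $X$ be a nearest point. In case (i) of Theorem 3.1, (2.1) gives (3.6) with $S\succeq0$ and $\tau=0$. In case (ii), (3.4) and (3.5) give (3.6) with $H=W(I-2ww^T)DW^T$. The eigenvalues of this matrix are $s_1,\dots,s_q,-s_{q+1}$. ∎

The test yields two sharp constants, neither of which depends on $n$, $q$ or $v$.

**Theorem 3.3.** *The reach of $\mathcal F_v$ is $\rho=\sqrt{6/7}$. Moreover,*
$$\mathrm{dist}(X+V,\mathcal F_v)\le\sqrt{7/24}\,\|V\|^2\qquad(X\in\mathcal F_v,\ V\in\mathrm T_X\mathcal F_v), \tag{3.8}$$
*so $R_X^{\rm proj}(V)$ is single-valued for $\|V\|<\sqrt{12/7}$. No retraction satisfies $\|R_X(V)-X-V\|\le C\|V\|^2$ for all small $V$ with $C<\sqrt{7/24}$.*

*Proof.* Let $\Xi=XS_0+\tau ua^T$ be a normal vector with $\|\Xi\|^2=\|S_0\|^2+\tau^2\le\rho^2$. We apply Theorem 3.2 to $Z=X+\Xi$, for which $S=I+S_0$.

By Ky Fan's principle, $\lambda_q(H)+\lambda_{q+1}(H)$ is the minimum of $\langle H,\Pi\rangle$ over orthogonal projectors $\Pi$ of rank two. The range of $\Pi$ has an orthonormal basis $(x,0)$, $(y,\eta)$ with $x,y\in\mathbb R^q$. Put $r=\|y\|^2=1-\eta^2$. The Cauchy–Schwarz inequality gives
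$$\langle H,\Pi\rangle=1+r+\langle S_0,xx^T+yy^T\rangle+2\tau\eta\,a^Ty\ \ge\ 1+r-\rho\sqrt{1+r^2+4r(1-r)}.$$
The right side is nonnegative, because
$$7(1+r)^2-6\big(1+r^2+4r(1-r)\big)=(1-5r)^2 .$$
Thus $X$ is nearest to $X+\Xi$, which means that $2\langle\Xi,Y-X\rangle\le\|Y-X\|^2$ for all $Y\in\mathcal F_v$. Maximizing over $\Xi$ gives (2.3) with radius $\rho$. The reach is therefore at least $\rho$.

Along a smooth curve $\gamma$ in $\mathcal F_v$, (2.3) bounds the norm of the normal component of $\gamma''$ by $\|\gamma'\|^2$ divided by the reach. The geodesic with $\gamma(0)=X$ and $\gamma'(0)=V$ thus has $\|\gamma''\|\le\|V\|^2/\rho$. Taylor's formula gives $\|\gamma(1)-X-V\|\le\|V\|^2/(2\rho)$, which is (3.8).

For sharpness, choose unit vectors $x\perp a$ and $u\perp\mathrm{span}(X)$. The tangent vector
$$V=X(ax^T-xa^T)-2ux^T$$
has $V^TV=5xx^T+aa^T$ and $\|V\|^2=6$. Let $\gamma$ be any smooth curve in $\mathcal F_v$ with $\gamma(0)=X$ and $\gamma'(0)=V$. Differentiating $\gamma^T\gamma=I$ twice shows that the symmetric part of $X^T\gamma''(0)$ is $-V^TV$.

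Next write $v=\gamma b$ with $b=\gamma^Tv$. One differentiation gives $b'(0)=x$, and a second gives $u^T\gamma''(0)a=-2u^TVx=4$. The normal component of $\gamma''(0)$ therefore has norm at least
$$\sqrt{25+1+16}=\sqrt{42}=\|V\|^2/\rho.$$
Hence the reach is at most $\rho$. Taking $\gamma(t)=R_X(tV)$ proves the last assertion. ∎

## 4 A Bisection Method for the Projection

### 4.1 Algorithm description

Bisection on the sign of $g$ locates $\tau_*$. This is not enough when $s_q(\tau_*)=s_{q+1}(\tau_*)$, since the maximizers on both sides of $\tau_*$ may stay far from feasible. Algorithm 1 therefore joins them by the geodesic of Lemma 3.2.

For $\tau\ge0$, a maximizer in (3.1) is obtained from an SVD $N(\tau)=UDW^T$ as
$$R_\tau=U\,\mathrm{diag}(1,\dots,1,\pm1)\,W^T,$$
with the sign chosen so that $R_\tau\in\mathcal O$.

**Algorithm 1 (Projection onto $\mathcal F_v$).**

*Require:* $Z\in\mathbb R^{n\times q}$, a unit vector $v$, and $\delta\in(0,1/2)$.

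1. Compute a thin QR decomposition $[Z,v]=Q[\bar Z,\bar v]$. If the rank is at most $q$, return the point in Theorem 3.1(i). Otherwise replace $(Z,v)$ by $(\bar Z/\|\bar Z\|_2,\bar v)$.
2. Set $\tau_-=0$, $\tau_+=2$ and $R_\pm=R_{\tau_\pm}$.
3. While $\tau_+-\tau_->\delta$, let $\tau$ be the midpoint. Replace $(\tau_-,R_-)$ by $(\tau,R_\tau)$ if $g(R_\tau)\le0$, and replace $(\tau_+,R_+)$ by $(\tau,R_\tau)$ otherwise.
4. Form $R(\theta)$ as in Lemma 3.2, using a real Schur decomposition of $R_-^TR_+$. Bisect $[0,1]$ on the sign of $g(R(\theta))$ until $|g(R(\theta))|\le\delta$.
5. Return $Q\,P(X(\theta))$, with $P$ given by (2.2).

### 4.2 Global convergence analysis

We assume exact arithmetic. As usual, an SVD or Schur decomposition of order $q+1$ is counted as $O(q^3)$ flops.

**Theorem 4.1.** *For every input, Algorithm 1 uses $O(nq^2+q^3\log(1/\delta))$ flops and returns $X\in\mathcal F_v$ with*
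$$\|Z-X\|^2\le\mathrm{dist}(Z,\mathcal F_v)^2+10\,\delta\,\|Z\|_2 .$$

*Proof.* The rank deficient case is solved exactly. Otherwise, $0<\tau_*\le1$ after Step 1. Hence $g(R_-)\le0\le g(R_+)$ in Step 2, and Step 3 preserves these inequalities. The function $\theta\mapsto g(R(\theta))$ is $\pi$-Lipschitz. Both bisections therefore stop after $O(\log(1/\delta))$ steps of cost $O(q^3)$. Steps 1 and 5 cost $O(nq^2)$.

For the scaled problem, Lemma 3.2 gives $\langle Z,X(\theta)\rangle\ge h(Z)-3\delta$. With $g=g(R(\theta))$, we have $\|X(\theta)^Tv\|^2=1-g^2>0$. The correction in (2.2) has rank at most one and squared norm
$$2-2\sqrt{1-g^2}\le2\delta^2.$$
It changes the objective by at most $\sqrt2\,\delta$. Undoing the scaling gives $\langle Z,X\rangle\ge h(Z)-5\delta\|Z\|_2$, which is the claim. ∎

## 5 Nonexistence of a Closed Form

### 5.1 The stationarity equations

Put $G=Z^TZ$, $c=Z^Tv$ and $t=\tau^2$. Equation (3.6) implies
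$$S^2+t\,aa^T=G,\qquad Sa=c,\qquad a^Ta=1,\qquad S=S^T. \tag{5.1}$$
We study (5.1) over $\mathbb C$, with transposes not conjugated, and allow $q=1$ in order to start an induction. *Generic* means outside a proper algebraic subset.

The solutions of (5.1) form a fiber of the map $\Phi(S,a,t)=(S^2+taa^T,Sa)$. Its source $\{S=S^T,\ a^Ta=1\}$ is smooth and has the same dimension as its target. Solutions occur in *pairs* $\{(S,a,t),(-S,-a,t)\}$. Throughout this section,
$$m=q2^{q-1}.$$

For any solution and any $\tau$ with $\tau^2=t$, the matrix $H$ in (3.7) satisfies
$$H^2=M(\tau):=\begin{pmatrix}G&\tau c\\\tau c^T&\tau^2\end{pmatrix}.$$
Conversely, for $\tau\ne0$, every symmetric square root of $M(\tau)$ whose last diagonal entry is zero gives a solution. A Schur complement shows that the characteristic polynomial of $M(\tau)$ is
$$\chi(\lambda,t)=\lambda d(\lambda)-t\,d_1(\lambda),\qquad d(\lambda)=\det(\lambda I-G),\quad d_1(\lambda)=\det(\lambda I-G+cc^T).$$

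Call $t$ *regular* if $t\ne0$ and the roots of $\chi(\cdot,t)$ are simple, nonzero, and not roots of $d$. Near a regular value we can write
$$M(\tau)=\sum_{i=1}^{q+1}\nu_i^2z_iz_i^T,\qquad z_i^Tz_k=\delta_{ik},$$
with $\nu_i$ and $z_i$ holomorphic in $\tau$. The square roots of $M(\tau)$ are then the matrices $\sum_i\epsilon_i\nu_iz_iz_i^T$, $\epsilon\in\{\pm1\}^{q+1}$. Their last diagonal entries are
$$f_\epsilon=\sum_i\epsilon_i\nu_i\omega_i,\qquad\omega_i=(\mathbf e_{q+1}^Tz_i)^2=\frac{d(\nu_i^2)}{\prod_{k\ne i}(\nu_i^2-\nu_k^2)}\ne0. \tag{5.2}$$
The formula for $\omega_i$ follows by taking residues in $\mathbf e_{q+1}^T(\lambda I-M)^{-1}\mathbf e_{q+1}=d/\chi$.

Lemma 5.1 eliminates $S$ and $a$.

**Lemma 5.1.** *There is a polynomial $p(t)$, with coefficients polynomial in $(G,c)$, such that the following hold for generic $(G,c)$.*

*(i) Every solution of (5.1) has regular $t$.*

*(ii) The degree of $p$ is $m$. Near each regular $t$, it equals $\prod_{\epsilon_1=1}f_\epsilon$ times a nonvanishing holomorphic function.*

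*In particular, generic data have at most $m$ pairs of solutions.*

*Proof.* The triples with nonregular $t$ form an algebraic subset of the source. Consider real symmetric tridiagonal matrices $H$ with diagonal $(1,\dots,q,0)$ and small nonzero off-diagonal entries. Their eigenvalues have distinct nonzero absolute values, and their eigenvectors have nonzero last entries. They therefore give regular triples. The source is irreducible for $q\ge2$, and for $q=1$ these examples meet both components. So the nonregular triples have an image of lower dimension, which proves (i).

Treat the $\nu_i$ as variables and define
$$F(\nu)=\prod_{i<k}(\nu_i+\nu_k)\cdot\sum_i\frac{\nu_i\,d(\nu_i^2)}{\prod_{k\ne i}(\nu_i^2-\nu_k^2)},\qquad\Psi=\prod_{\epsilon_1=1}F(\epsilon_1\nu_1,\dots,\epsilon_{q+1}\nu_{q+1}).$$
The product of $F$ and $\prod_{i<k}(\nu_i-\nu_k)$ is an alternating polynomial. Hence $F$ is a symmetric polynomial. It is even or odd, and it is even when $q=1$.

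A sign change or transposition of the variables permutes the $2^q$ factors of $\Psi$, after negating the argument in $0$, $2^{q-1}$ or $2^q$ of them. Thus $\Psi$ is a symmetric polynomial in the $\nu_i^2$. Evaluated at the roots of $\chi$, it becomes a polynomial in $t$, $G$ and $c$.

Suppose that $d$ and $d_1$ have simple nonzero roots. As $t\to\infty$, one root of $\chi$ is asymptotic to $t$, and the others tend to the roots of $d_1$. Each factor of $\Psi$ then has exact order $|t|^{(q+1)/2}$, so $\deg_t\Psi=(q+1)2^{q-1}$.

As $t\to0$, one root is $O(t)$, and the others are within $O(t)$ of the roots of $d$. Each factor is then $O(|t|^{1/2})$. Therefore $p=\Psi/t^{2^{q-1}}$ is a polynomial satisfying (ii). Finally, distinct pairs with the same $t$ make distinct factors $f_\epsilon$ vanish, which gives the bound on their number. ∎

Call $(G,c)$ a *base point* if $c=0$ and $G=\mathrm{diag}(\sigma_1^2,\dots,\sigma_q^2)$ has distinct nonzero complex entries. There (5.1) gives $Ga=ta$, and the solutions are
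$$a=\pm\mathbf e_j,\qquad t=\sigma_j^2,\qquad S=\sum_{i\ne j}\epsilon_i\sigma_i\mathbf e_i\mathbf e_i^T\qquad(1\le j\le q,\ \epsilon_i=\pm1). \tag{5.3}$$
They form exactly $m$ pairs. Let $\mathcal E_j$ be the set of pairs with $a=\pm\mathbf e_j$.

Near an isolated point of a fiber, $\Phi$ is a finite branched covering. By Lemma 5.1, a fiber therefore has at most $2m$ isolated points, counted with local degree. Let $\mathcal U$ be the set of data with $2m$ distinct isolated solutions. All their local degrees are one, so $\mathcal U$ is open and these solutions form a covering of $\mathcal U$.

The set $\mathcal U$ is also constructible, hence Zariski open, and it contains the base points. Let $\Gamma$ be the monodromy group of this covering, acting on the $m$ pairs.

### 5.2 The monodromy group

Lemma 5.2 supplies the induction step.

**Lemma 5.2.** *Let $q\ge2$, and suppose that the polynomial $p$ for size $q-1$ has simple roots for generic data. Then, over a base point, $\Gamma$ contains a transposition exchanging a pair in $\mathcal E_q$ with a pair outside $\mathcal E_q$.*

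*Proof.* Hats denote objects for size $q-1$. Fix generic $(\hat G,\hat c)$ and one of its solutions, with $t=\tau_0^2$. For $\tau$ near $\tau_0$, write $\hat M(\tau)=\sum_{i=1}^q\nu_i^2z_iz_i^T$. Choose the signs so that the fixed solution has $\hat H=\sum_i\nu_iz_iz_i^T$ at $\tau_0$. By hypothesis, only $\hat f_{(1,\dots,1)}$ vanishes at $\tau_0$ among the $\hat f_\epsilon$ with $\epsilon_1=1$, and its zero is simple.

Embed the $z_i$ in $\mathbb C^{q+1}$ by inserting a zero in position $q$, and consider the curve of data
$$\beta(\tau)=\big(\hat G\oplus\nu_1(\tau)^2,\ (\hat c,0)\big).$$

*The fibers over the curve.* Let $(S,a,t)$ be a solution over $\beta(\tau)$, with matrix $H$. There are two possibilities.

Type I: $\mathbf e_q$ is an eigenvector of $H$. Then $S\mathbf e_q=\pm\nu_1\mathbf e_q$, and $Sa=c$ forces $a_q=0$. The solution is $(\hat S\oplus(\pm\nu_1),(\hat a,0),t)$, where $(\hat S,\hat a,t)$ is any solution for $(\hat G,\hat c)$. There are $(q-1)2^q$ of these, each holomorphic in $\tau$.

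Type II: $\mathbf e_q$ is not an eigenvector of $H$. Since $H$ commutes with $H^2$, the eigenvalue $\nu_1^2$ of $H^2$ must be multiple. Thus $\hat\chi(\nu_1^2,t)=0$. This equation is linear in $t$ with nonzero constant term, so its only solution is $t=\tau^2$.

We may therefore form $H$ with this $\tau$. On the span of $z_1$ and $\mathbf e_q$, the matrix $H/\nu_1$ is a symmetric involution other than $\pm I$. Hence
$$H=\sum_{i=2}^q\epsilon_i\nu_iz_iz_i^T+\nu_1\Big(\kappa\,(z_1z_1^T-\mathbf e_q\mathbf e_q^T)+\eta\,(z_1\mathbf e_q^T+\mathbf e_qz_1^T)\Big),$$
where $\epsilon\in\{\pm1\}^{q-1}$, $\kappa^2+\eta^2=1$ and $\eta\ne0$. The last diagonal entry vanishes exactly when
$$\kappa=-\frac{\sum_{i\ge2}\epsilon_i\nu_i\omega_i}{\nu_1\omega_1},\qquad\eta^2=\frac{\hat f_{(1,\epsilon)}\,\hat f_{(1,-\epsilon)}}{(\nu_1\omega_1)^2}. \tag{5.4}$$
For $\tau\ne\tau_0$ near $\tau_0$, this gives $2^q$ solutions. The total is $q2^q=2m$, so $\beta(\tau)\in\mathcal U$. The fiber over $\beta(\tau_0)$ is finite.

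*A transposition.* By (5.4), $\eta^2$ has a simple zero at $\tau_0$ for $\epsilon=\pm(1,\dots,1)$, and does not vanish there for any other $\epsilon$. Let $y_+,y_-$ be the two solutions with $\epsilon=(1,\dots,1)$. The two with opposite $\epsilon$ are their partners. A small loop around $\tau_0$ therefore exchanges the pairs of $y_+$ and $y_-$ and fixes every other pair.

As $\tau\to\tau_0$, we have $\kappa\to1$ for $y_\pm$. Both solutions converge to $x(\tau_0)$, where $x(\tau)$ is the type I solution with matrix $\hat H-\nu_1(\tau)\mathbf e_q\mathbf e_q^T$. No solutions other than $x,y_+,y_-$ have this limit. So $\Phi$ maps a connected neighborhood of $x(\tau_0)$ onto a ball as a three-sheeted branched covering.

This neighborhood is a manifold, so it remains connected after removing the proper analytic subset lying over the complement of $\mathcal U$. Some loop in $\mathcal U$ therefore permutes $x,y_+,y_-$ and takes $y_+$ to $x$. Conjugating by it, we obtain a transposition of the pair of $x$ with the pair of $y_+$ or $y_-$.

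*Passage to a base point.* The reflection $J=I_q-2\mathbf e_q\mathbf e_q^T$ acts on data by $(G,c)\mapsto(JGJ,Jc)$ and on solutions by $(S,a,t)\mapsto(JSJ,Ja,t)$. The data it fixes form a linear space. The intersection of this space with $\mathcal U$ is connected, and contains $\beta(\tau)$ and the base points.

Along a path in this intersection, a solution is fixed by $J$ either everywhere or nowhere, by uniqueness of path lifting. The solution $x$ is fixed and $y_\pm$ are not. In (5.3), the solutions that are not fixed are exactly those with $j=q$. ∎

**Theorem 5.1.** *For every $q\ge1$, the group $\Gamma$ is the full symmetric group $\mathfrak S_m$. For generic data, the $m$ pairs have distinct values of $t$, and these are the roots of $p$.*

*Proof.* The case $q=1$ has $m=1$. Let $q\ge2$ and argue by induction. For pairs $x,y$ over a base point, write $x\sim y$ if $x=y$ or the transposition $(x\ y)$ belongs to $\Gamma$. This is a $\Gamma$-invariant equivalence relation.

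The base points form a connected set along which each $\mathcal E_j$ is preserved, and permutations of the coordinates are symmetries of (5.1). Lemma 5.2 thus gives, for all $i\ne j$, pairs $x\in\mathcal E_i$ and $y\in\mathcal E_j$ with $x\sim y$.

Moving $\sigma_i^2$ once around zero, avoiding the other diagonal entries, gives an element $\zeta_i\in\Gamma$. By (5.3), it fixes $\mathcal E_i$ pointwise and changes $\epsilon_i$ in all other pairs. Hence
$$y\sim x=\zeta_ix\sim\zeta_iy.$$
The $\zeta_k$ commute and generate a group that is transitive on $\mathcal E_j$. It follows that $y'\sim\zeta_iy'$ for every $y'\in\mathcal E_j$ and every $i\ne j$. So each $\mathcal E_j$ lies in one class, and these classes coincide. Thus $\Gamma$ contains every transposition.

If two pairs had identically equal $t$ on an open set, analytic continuation and double transitivity would make all the values of $t$ equal. This contradicts (5.3). The values are therefore generically distinct, and by Lemma 5.1 they are the $m$ roots of $p$. ∎

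### 5.3 Consequences for exact formulas

Let $\mathcal D\subset\mathbb R^{n\times q}$ be nonempty, open and connected. Consider towers of fields of meromorphic functions on $\mathcal D$,
$$\mathbb C(Z)=K_0\subset K_1\subset\dots\subset K_r,$$
in which each step adjoins a radical or a root of a polynomial of degree at most $k$. A matrix with entries in such a $K_r$ is called a *formula of order $k$*.

This notion covers finite compositions of arithmetic operations, radicals, QR decompositions, eigenvalue decompositions of order at most $k$, and SVDs or polar decompositions with at most $k$ columns. Finitely many case distinctions add nothing, since some case applies on an open set. The projection onto $\mathrm{St}(q,n)$ has a formula of order $q$.

**Theorem 5.2.** *Let $3\le q<n$. No formula of order less than $q2^{q-1}$ gives a solution of (1.1) on a nonempty open set. A formula of order $q2^{q-1}$ exists near a generic $Z$. For $q=2$, radicals suffice near a generic $Z$.*

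*Proof.* Regard $p$ as a polynomial over $\mathbb C(Z)$. Its Galois group is the monodromy group of its roots as $Z$ varies in $\mathbb C^{n\times q}$ [Har79].

Over the set $\det(G-cc^T)\ne0$, the map $Z\mapsto(G,c)$ is a locally trivial fibration with fiber $\{B\in\mathbb C^{(n-1)\times q}:B^TB=I_q\}$. This fiber is an orbit of $\mathrm O(n-1,\mathbb C)$, so it has at most two components. By Theorem 5.1, the Galois group has index at most two in $\mathfrak S_m$. It therefore contains the alternating group $\mathfrak A_m$.

Since $m\ge12$, the group $\mathfrak A_m$ is simple and nonabelian, and has no proper subgroup of index less than $m$. Adjoining a root of degree less than $m$ replaces the Galois group by a subgroup of index less than $m$. Adjoining a radical replaces it by a normal subgroup with abelian quotient. In both cases the new group still contains $\mathfrak A_m$. So $p$ has no root in $K_r$ when $k<m$.

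On the other hand, (3.6) shows that for generic $Z$ a nearest point $X$ gives the root
$$t=\|ZX^Tv\|^2-\|Z^Tv\|^2,$$
which is polynomial in $X$ and $Z$. Hence the entries of $X$ cannot all lie in $K_r$.

For the upper bound, adjoin the root $\tau_*^2$ of $p$, take its square root, and apply Theorem 3.1(ii). The required SVD has $q+1\le m$ columns. When $q=2$, the polynomials involved have degree at most four and are solvable by radicals. ∎

## 6 Conclusions and Future Work

Projection onto $\mathcal F_v$ amounts to a convex minimization in one variable. Its leading cost for large $n$ is $O(nq^2)$, as for the Stiefel manifold, although an exact formula requires a decomposition of exponential order in $q$. The projection is single-valued at all distances below $\sqrt{6/7}$, and this radius is optimal.

Our analysis is in exact arithmetic, and we report no numerical experiments. The floating point behavior of Algorithm 1 and its effect inside clustering methods remain to be studied.
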